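# The Price of Local Parameters in Private Decentralized Non-Convex Optimization: The Minimax Exponent Is 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial communication, the nodes of a network train a model whose shared parameters are exchanged and whose local parameters are not. Zhou, Xue and Chen proved convergence of a private Push-Sum method for this problem, with a privacy loss that grows with the number of rounds. We determine the best accuracy attainable when one budget $\epsilon$ protects a node's entire dataset against an observer of all messages. For $N$ nodes and $d_s$ shared parameters, put $\rho=d_s/(N\min\{\epsilon,\epsilon^2\})$. We give a Push-Sum algorithm for time-varying directed networks whose squared stationarity error is $O(\rho^{4/7})$, whatever the number $d_l$ of local parameters. For $\epsilon\le1$ and $d_l\ge d_s\gtrsim\log^2N$, we prove a lower bound that matches up to logarithms and holds for every interactive protocol. Without local parameters the error $O(\rho^{2/3})$ is attainable, so parameters that are never transmitted raise the cost of privacy polynomially.

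## I. Introduction

Push-Sum [3] computes averages over directed, time-varying networks. Partial communication, also called partial personalization [4], lets each node keep part of its model to itself. Zhou, Xue and Chen [1] combined the two with differential privacy in the algorithm PartPSP. Their main theorem bounds the squared stationarity error after $T$ rounds by $O(T^{-1/2})$. It requires a noise rate $\gamma_n=O(1/T)$, under which their per-round privacy parameter $b/\gamma_n$ grows with $T$. A revised version [2] obtains $O(T^{-1/3})$ with a total sample-level budget proportional to $T$. Neither result identifies the accuracy that a given total budget allows.

More is known without local parameters. In our notation, and under approximate privacy, noisy gradient push attains error of order $\rho^{1/2}$ [5]. Variance reduction [7] gives better private rates [8], [9], and reaches order $\rho^{2/3}$ without a trusted server [6]. The lower bound in [6] has order $\rho$. Private learning with both shared and local parameters has been analyzed for convex losses in [10].

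The first difficulty is that variance reduction needs every node's gradient to change slowly. A small step in the shared parameters can set off a large move of the local parameters at a few nodes. Gradient differences are then small only in mean square over the network, while privacy noise must be calibrated to the worst node.

The second difficulty is to show that this loss cannot be avoided. A node knows its whole objective and may speak arbitrarily often, so oracle lower bounds [12], [13] do not apply.

Our contributions are the following.

- We give an algorithm with pure, node-level $\epsilon$-privacy and error $O(\rho^{4/7})$ for every $\epsilon>0$ (Theorems 1 and 2). It needs no sensitivity estimate, doubly stochastic weights or separate heterogeneity assumption.
- We prove a matching lower bound for $\epsilon\le1$, including the dependence on dimension, smoothness, gradient bound and initial gap (Theorem 3). Stationarity $\alpha$ therefore takes $\widetilde\Theta(d_s\epsilon^{-2}\alpha^{-7/2})$ nodes.
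- If the local gradients are measured in $r$-th mean, $2\le r\le\infty$, the optimal exponent is $2/(4-1/r)$ (Theorems 3 and 4). When every node must be stationary, it is $1/2$.

Section II states the problem, Section III the algorithm, and Section IV the guarantees. Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

Norms are Euclidean, and $\mathrm{clip}_c$ is projection onto the centered ball of radius $c$. The letter $C$ denotes absolute constants that may change from line to line.

### A. Network Settings

**Assumption 1.** The directed graphs $\mathcal G^{(t)}$ on $[N]$ contain all self-loops. The union of any $B_0$ consecutive graphs is strongly connected.

In a Push-Sum round, each node splits its value and its normalizing scalar, initially 1, equally among its out-neighbors. Its estimate is the ratio of the two sums it receives.

**Lemma 1** ([3, Lemma 1], with zero perturbations). *There are $C_0$ and $q_0\in(0,1)$, depending only on $N$ and $B_0$, with the following property. After $k$ rounds from real values $Y_1,\dots,Y_N$, every estimate is within $C_0q_0^k\sum_j|Y_j|$ of their average.*

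For vectors, we apply this coordinatewise and then spread the coordinatewise maximum of the estimates for $NB_0$ rounds. All nodes then hold the same vector, within $C_0q_0^k\sum_j\|Y_j\|$ of the average. We call this procedure *consensus*.

### B. Security Model

A *protocol* has an arbitrary finite number of steps. At each step one node, determined by the history, sends a message. The message depends on that node's input, its independent private coins, and the history. The *transcript* $\Pi$ consists of the public coins and all messages. The shared output is a function of $\Pi$. Each local output stays at its node and may also depend on that node's input and coins.

**Definition 1.** A protocol is *$\epsilon$-private* if replacing the entire input of one node changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

This implies the sample-level privacy of [2].

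### C. Optimization Problem

**Problem 1** ([1]). Node $i$ holds $F_i:\mathbb R^{d_s}\times\mathbb R^{d_l}\to\mathbb R$. The network seeks a stationary point of
$$F(s,\mathbf l)=\frac1N\sum_{i=1}^NF_i(s,l_i),\qquad \mathbf l=(l_1,\dots,l_N).$$

**Assumption 2.** (a) Each $\nabla F_i$ is $L$-Lipschitz. (b) $\|\nabla_sF_i\|\le G$ everywhere. (c) $F(0,\mathbf 0)-\inf F\le\Delta$.

**Assumption 3.** Each node can draw independent unbiased estimates of $\nabla F_i$ with variance at most $\sigma^2$.

Privacy is required whether or not (c) holds. Condition (b) is already present in [1], whose Assumption 2(d) at $s_1=s_2$ makes the shared gradient equal to its clipped version. The assumptions of [2] imply ours.

**Definition 2.** For $2\le r\le\infty$, the stationarity error and the target rate are
$$\mathcal E_r(s,\mathbf l)=\|\nabla_sF(s,\mathbf l)\|^2+\Big(\frac1N\sum_i\|\nabla_lF_i(s,l_i)\|^r\Big)^{2/r},\qquad
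\mathcal R_r=\big(L\Delta G^{2-1/r}\rho\big)^{2/(4-1/r)},$$
where $\rho=d_s/(N\min\{\epsilon,\epsilon^2\})$. For $r=\infty$ the $r$-th mean is a maximum.

The error $\mathcal E_2$ is the measure of [1], with both parts evaluated at one point as in [2].

## III. Methodology

### A. Private Averaging Protocol

Each node keeps $\lceil\epsilon\rceil$ *accounts*, each with budget $\epsilon_0=\epsilon/\lceil\epsilon\rceil$. An account remembers how often it has been selected. Step 2 below is a version of the randomizer of Duchi, Jordan and Wainwright [11].

**Algorithm 1: $\mathrm{Avg}(x_1,\dots,x_N;c,\pi)$**

1. Node $i$ replaces $x_i$ by $\mathrm{clip}_c(x_i)$. Each account is selected independently with probability $\pi$.
2. An account of node $i$ that is selected for the $k$-th time sets $\tau=\tanh(\epsilon_0/(4k^2))$. It draws a uniform unit vector $\omega\in\mathbb R^{d_s}$ and a sign $\varsigma\in\{\pm1\}$ with mean $\tau\|x_i\|c^{-1}\operatorname{sgn}\langle\omega,x_i\rangle$. Its report is $c\varsigma\omega/(\tau\,\mathbb E|\omega_1|)$.
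3. Node $i$ sets $Y_i$ to the sum of its reports divided by $\pi\lceil\epsilon\rceil$.
4. Return the result of consensus on $Y_1,\dots,Y_N$, run to a prescribed tolerance.

The $Y_i$ have a deterministic bound that does not depend on the data. The number of consensus rounds can thus be fixed in advance.

**Lemma 2.** *Consider a sequence of calls with fixed parameters $(c,\pi)$ whose probabilities $\pi$ sum to at most 1. In each call,*
$$\frac1N\sum_iY_i=\frac1N\sum_i\mathrm{clip}_c(x_i)+n,$$
*where $n$ has mean zero given the past and $\mathbb E\|n\|^2\le Cc^2\rho/\pi$.*

*Proof.* By rotational symmetry, a report has mean $\mathrm{clip}_c(x_i)$. Since $\mathbb E|\omega_1|\ge(2d_s)^{-1/2}$, its squared norm is at most $Cc^2d_sk^4/\epsilon_0^2$. The number $k-1$ of earlier selections is a sum of independent Bernoulli variables with total mean at most 1, so $\mathbb Ek^4\le C$. The accounts act independently given the past. Hence
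$$\mathbb E\|n\|^2\le \frac{Cc^2d_s}{\pi N\lceil\epsilon\rceil\epsilon_0^2}\le \frac{Cc^2\rho}{\pi}.\qquad∎$$

### B. Optimization Algorithm

We use the normalized SPIDER recursion [7] with clipped gradient differences, as in [9]. The new point is the choice of threshold. Clipping is allowed to be active, and the descent of the local parameters pays for the resulting bias.

**Algorithm 2** (accuracy $\alpha$, epoch length $q$, threshold $c$)

Set $K=\lceil L\Delta/(q\alpha^2)\rceil$, $T=Kq$, $s^0=0$ and $l_i^0=0$. Use consensus tolerance $\alpha/q$ and batches of size at least $\sigma^2q^2/\alpha^2$. For $t=0,\dots,T-1$:

1. Node $i$ computes a batch estimate $(a_i^t,b_i^t)$ of $(\nabla_sF_i,\nabla_lF_i)(s^t,l_i^t)$ and replaces $a_i^t$ by $\mathrm{clip}_G(a_i^t)$.
2. If $q\mid t$, set $v^t=\mathrm{Avg}(a^t;G,\frac1{3K})$. Otherwise set $v^t=v^{t-1}+\mathrm{Avg}(a^t-a^{t-1};c,\frac1{3T})$.
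3. Set $s^{t+1}=s^t-\frac\alpha L\,v^t/\|v^t\|$, with $0/0=0$, and $l_i^{t+1}=l_i^t-\frac1{2L}b_i^t$.

Finally, use public coins to draw independent uniform $t_1,t_2\in\{0,\dots,T-1\}$. Compute $\hat g_j=\mathrm{Avg}(a^{t_j};G,\frac16)$, and output the $(s^{t_j},\mathbf l^{t_j})$ with the smaller $\|\hat g_j\|$.

## IV. Theoretical Guarantees

### A. Security Guarantee

**Theorem 1.** *Algorithm 2 is $\epsilon$-private for all inputs and all parameter choices.*

*Proof.* Fix the selections, the directions $\omega$, the times $t_1,t_2$ and the batch randomness. The transcript is then determined by the signs $\varsigma$, through a map that does not involve the data or the batches.

Given the earlier signs, the law of a sign of node $j\ne i$ does not depend on the input of node $i$. A sign of node $i$ takes each value with probability in $[\frac{1-\tau}2,\frac{1+\tau}2]$, and $\frac{1+\tau}{1-\tau}=e^{\epsilon_0/(2k^2)}$. Changing node $i$'s input and batches therefore changes the probability of any sign sequence by a factor of at most
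$$\exp\Big(\lceil\epsilon\rceil\sum_{k\ge1}\frac{\epsilon_0}{2k^2}\Big)\le e^\epsilon.$$
Averaging over the fixed randomness preserves this bound. ∎

### B. Convergence Guarantee

**Theorem 2.** *Let Assumptions 1–3 hold and $\epsilon>0$. Run Algorithm 2 with $\alpha^2=\mathcal R_2+G^2\rho$, $q=\lceil\sqrt{G/\alpha}\,\rceil$ and $c=3q\alpha$. Its output satisfies*
$$\mathbb E\,\mathcal E_2\le C\Big[\big(L\Delta G^{3/2}\rho\big)^{4/7}+G^2\rho\Big].$$

The proof is in Appendix A. The network and $\sigma$ affect only the number of consensus rounds and the batch size.

For comparison, fix the network and let the total budget $\epsilon$, the sum of the per-round budgets, grow. The rates stated in [1] and [2] then read at best $\epsilon^{-1/4}$ and $\epsilon^{-1/3}$, while Theorem 2 gives $\epsilon^{-4/7}$. In exchange, Algorithm 2 uses larger batches and several communication rounds per iteration, and it selects its output iterate.

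**Remark 1.** If $d_l=0$, other parameters give error $C[(L\Delta G\rho)^{2/3}+G^2\rho]$. This is the known exponent [6]. We verify it in Appendix A so that both settings can be compared under Definition 1.

### C. Optimality

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $2\le r\le\infty$, $0<\epsilon\le1$, $d_l\ge d_s\ge C\ln^2N$ and $CG^2\rho\le\mathcal R_r\le G^2$. For every $\epsilon$-private protocol there are objectives satisfying Assumption 2 on which its output has*
$$\mathbb E\,\mathcal E_r\ge\frac{\mathcal R_r}{C\ln^7(1/\rho)}.$$
*This holds even if the network is complete and each node knows its objective exactly.*

The proof is in Appendix B. For fixed $L,\Delta,G$, the condition on $\mathcal R_r$ holds for all small $\rho$. Theorems 2 and 3 thus give the minimax rate
$$\widetilde\Theta\bigg(\Big(\frac{L\Delta G^{3/2}d_s}{N\epsilon^2}\Big)^{4/7}\bigg).$$

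The hard instance is easiest to describe for $L=\Delta=G=1$, $r=2$ and error $\alpha^2$. A hidden fraction of about $\alpha$ of the nodes holds all the information. Through their local parameters, these nodes change their shared gradients completely whenever $s$ moves by $\sqrt\alpha$. A descent path of length $1/\alpha$ can therefore have $\alpha^{-3/2}$ turns. Learning each turn costs $d_s/(\epsilon\alpha)^2$ nodes.

The lower bound is also attained for the other values of $r$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that nodes can evaluate their gradients exactly. For all $2\le r\le\infty$ and $\epsilon>0$, some $\epsilon$-private protocol has $\mathbb E\,\mathcal E_r\le C(\mathcal R_r+G^2\rho)$.*

The proof is in Appendix A.

## V. Conclusion

Under node-level privacy, the optimal exponent for non-convex optimization with partial communication is $4/7$. Only the shared dimension enters the rate, which supports the motivation of [1]. However, local parameters rule out the exponent $2/3$ that is available without them. Our lower bound does not address $\epsilon>1$, sample-level or approximate privacy, or $d_l\ll d_s$, and it leaves a logarithmic gap.

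## Appendix A. Proofs of Theorems 2 and 4

### A. Lemmas for Algorithm 2

A bar denotes the average over $t=0,\dots,T-1$. Put $g^t=\nabla_sF(s^t,\mathbf l^t)$, and let $H_t$ be the second term of $\mathcal E_r(s^t,\mathbf l^t)$. Define the batch error and the clipping loss by
$$Z_t=\frac1N\sum_i\|(a_i^t,b_i^t)-\nabla F_i(s^t,l_i^t)\|^2,\qquad
\chi_t=\frac1N\sum_i\big(\|a_i^t-a_i^{t-1}\|-c\big)_+,$$
with $\chi_t=0$ when $q\mid t$. By Assumption 2(b), clipping at $G$ does not increase the batch error. Hence $\mathbb EZ_t\le\alpha^2/q^2$.

**Lemma 3.** *Suppose that $q=1$ or $qc\le12G$. There are random vectors $n^t$ such that*
$$\overline{\|v-g\|}\le\overline{\|n\|}+\alpha+\overline{\sqrt Z}+q\overline\chi,\qquad
\mathbb E\|n^t\|^2\le CG^2\rho\Big(1+\frac{L\Delta}{q\alpha^2}\Big).$$

*Proof.* Let $n^t$ be the sum of the noise terms of Lemma 2 over the calls of the current epoch up to time $t$. The unclipped inputs of these calls telescope to $\frac1N\sum_ia_i^t$, which is within $\sqrt{Z_t}$ of $g^t$. Their consensus errors total at most $\alpha$. Each clipping loss affects at most $q$ iterations. This gives the first bound.

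The noise terms are martingale differences, so
$$\mathbb E\|n^t\|^2\le C\rho\big(G^2K+(q-1)c^2T\big)\le C\rho G^2K.\qquad∎$$

**Lemma 4.** *If $G^2\rho\le\alpha^2$, the output satisfies*
$$\mathbb E\,\mathcal E_r\le2\,\mathbb E\big(\overline{\|g\|}\big)^2+2\,\mathbb E\overline H+C\alpha^2.$$

*Proof.* Lemma 2 gives $\mathbb E\|\hat g_j-g^{t_j}\|^2\le C\alpha^2$. The selected shared gradient has norm at most
$$\min_j\|g^{t_j}\|+2\max_j\|\hat g_j-g^{t_j}\|.$$
The square of the minimum is at most $\|g^{t_1}\|\|g^{t_2}\|$, whose mean given the trajectory is $(\overline{\|g\|})^2$. The selected local term is at most $H_{t_1}+H_{t_2}$. ∎

### B. Main Proof of Theorem 2

Let $Q_t=\frac1N\sum_i\|b_i^t\|^2$. We use
$$-\langle g,v/\|v\|\rangle\le-\|g\|+2\|v-g\|,\qquad 2\langle h,b\rangle=\|h\|^2+\|b\|^2-\|h-b\|^2.$$
Apply the smoothness inequality to each $F_i$ and average over the nodes:
$$L\big[F(s^{t+1},\mathbf l^{t+1})-F(s^t,\mathbf l^t)\big]\le-\alpha\|g^t\|+2\alpha\|v^t-g^t\|+\tfrac12\alpha^2-\tfrac14H_t-\tfrac18Q_t+\tfrac14Z_t.$$
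Since $L\Delta/T\le\alpha^2$, summing over $t$ gives
$$\alpha\overline{\|g\|}+\tfrac14\overline H+\tfrac18\overline Q\le\tfrac32\alpha^2+2\alpha\overline{\|v-g\|}+\tfrac14\overline Z.\tag{1}$$

The inequality $(x-c)_+\le x^2/(4c)$ and smoothness give, for $t\ge1$,
$$\chi_t\le\frac3{4c}\big(\alpha^2+\tfrac14Q_{t-1}+Z_t+Z_{t-1}\big).$$
With $c=3q\alpha$ we get $2\alpha q\overline\chi\le\frac12\alpha^2+\frac18\overline Q+\overline Z$. Insert Lemma 3 into (1) and use $2\alpha\sqrt Z\le\alpha^2+Z$. The terms in $\overline Q$ cancel, and on every sample path
$$\alpha\overline{\|g\|}+\tfrac14\overline H\le5\alpha^2+2\alpha\overline{\|n\|}+3\overline Z.\tag{2}$$

Lemma 3 applies because $q\ge2$ implies $q^2\le4G/\alpha$. As $q\ge\sqrt{G/\alpha}$, it also yields
$$\mathbb E\|n^t\|^2\le C\big(G^2\rho+L\Delta G^{3/2}\rho\,\alpha^{-3/2}\big)\le C\alpha^2.$$
Moreover $\mathbb E\overline Z\le\min\{\alpha^2,\alpha^3/G\}$. Thus (2) gives $\mathbb E\overline H\le C\alpha^2$.

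Since $\|g^t\|\le G$, (2) also gives
$$\overline{\|g\|}\le5\alpha+2\overline{\|n\|}+\min\{G,3\overline Z/\alpha\}.$$
The square of the last term is at most $3G\overline Z/\alpha$. Hence $\mathbb E(\overline{\|g\|})^2\le C\alpha^2$, and Lemma 4 completes the proof. ∎

*Proof of Remark 1.* Take $\alpha^2=(L\Delta G\rho)^{2/3}+G^2\rho$, $q=\lceil G/\alpha\rceil$ and $c=\alpha$. Without local parameters, $\chi_t\le\sqrt{Z_t}+\sqrt{Z_{t-1}}$, so Lemma 3 gives $\mathbb E(\overline{\|v-g\|})^2\le C\alpha^2$. The descent inequality reads $\overline{\|g\|}\le\frac32\alpha+2\overline{\|v-g\|}$. Apply Lemma 4. ∎

### C. Proof of Theorem 4

Put
$$\vartheta=\frac1{r-1},\quad \alpha^2=\mathcal R_r+G^2\rho,\quad q=\max\{1,\lfloor(G/\alpha)^{1/r}\rfloor\},\quad c=\alpha(1+q^{r-1}).$$
If $q\ge2$, then $qc\le2G$. If $r=\infty$, then $q=1$ and $c$ is not used. Lemma 3 gives $\mathbb E\|n^t\|^2\le C\alpha^2$.

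Use exact gradients in Algorithm 2, and replace its local update as follows. At the start of iteration $t$, node $i$ takes normalized gradient steps of length $\alpha/L$ on $F_i(s^t,\cdot)$. It stops at the first step count $j=j_i^t\ge0$ at which $\|\nabla_lF_i\|\le8\alpha(j+1)^\vartheta$. The result is $l_i^t$. The proofs of Theorem 1 and Lemmas 3 and 4 are unaffected.

The $k$-th local step lowers $F_i$ by at least $7k^\vartheta\alpha^2/L$. By Assumption 2(c) the loop terminates, and it lowers $F_i$ by at least $3j^{1+\vartheta}\alpha^2/L$.

Let $J_t=\frac1N\sum_i(j_i^t)^{1+\vartheta}$. We have $\|a_i^t-a_i^{t-1}\|\le\alpha(1+j_i^t)$ and $(j-q^{r-1})_+\le j^{1+\vartheta}/q$. Therefore $q\chi_t\le\alpha J_t$. Summing the decreases as in (1) gives
$$\alpha\overline{\|g\|}+3\alpha^2\overline J\le\tfrac32\alpha^2+2\alpha\big(\overline{\|n\|}+\alpha+\alpha\overline J\big).$$
So $\mathbb E(\overline{\|g\|})^2\le C\alpha^2$ and $\mathbb E\overline J\le C$.

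For finite $r$ we have $r\vartheta=1+\vartheta$ and $2/r\le1$, so the stopping rule gives $H_t\le128\alpha^2(1+J_t)$. For $r=\infty$ it gives $H_t\le64\alpha^2$. Apply Lemma 4. ∎

## Appendix B. Proof of Theorem 3

Symbols from Section III and Appendix A are reused here with new meanings.

The proof draws on several earlier ideas. Hidden descent paths go back to [14], and reusing space by pebbling appears in [15]. The soft projection $z_j$ below is from [12]. Weakly biased sign tables appear in estimation lower bounds [18], [19] and in the finite-sum bound of [16]. We also use the transcript factorization behind [18], [19]. Pointer chasing under local privacy was studied in [17], and Moreau envelopes were used for personalization in [20].

### A. Lemmas for the Hard Objective

Fix an even $n\ge2$ and an integer $m$. A greedy choice and Hoeffding's inequality give a set $U\subset\{\pm m^{-1/2}\}^m$ of *keys* with $|U|\ge e^{m/32}$ and pairwise inner products at most $1/4$. Distinct keys have $\|u+v\|<1.6$. So for $\|z\|\le1$, at most one key satisfies $\langle v,z\rangle\ge0.8$.

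The variable $y=(y_1,\dots,y_n)$ consists of $n$ *registers* in $\mathbb R^m$. Put
$$w_j=2^{j/2},\qquad z_j=\frac{y_j}{\sqrt{w_j^2+\|y_j\|^2}},\qquad B_k(y)=\sum_{j\le k}\Big(\sqrt{w_j^2+\|y_j\|^2}-w_j\Big).$$
Fix nondecreasing $C^2$ functions $\lambda,\psi$ on $[-1,1]$ such that:

- $\lambda=0$ on $[-1,0.9]$ and $\lambda=1$ on $[0.95,1]$;
- $\psi=0$ on $[-1,0.8]$ and $\psi'\ge50$ on $[0.85,1]$.

The *gates* $\lambda_v(z)=\lambda(\langle v,z\rangle)$, $v\in U$, and $\lambda_\emptyset=1-\sum_v\lambda_v$ form a partition of unity on the unit ball.

A *level-$k$ gadget* is a pair $(V,\kappa)$ of functions of $y_1,\dots,y_k$. The level-0 gadget is $(0,1)$, and $D_0=0$. A level-$k$ gadget is built from three parts, in this order: a level-$(k-1)$ gadget $(V^-,\kappa^-)$, a key $u$, and a pair $(V^+,\kappa^+)$. The last pair is another level-$(k-1)$ gadget if $k$ is odd, and is $(0,1)$ if $k$ is even. We set
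$$\begin{aligned}V&=\lambda_\emptyset(z_k)\big[V^-+8w_k(1+\langle u,z_k\rangle)\kappa^-\big]+\lambda_u(z_k)\big[D_{k-1}+16w_k+V^+\big]+w_k\psi(\langle u,z_k\rangle),\\ \kappa&=\lambda_u(z_k)\kappa^+,\end{aligned}\tag{3}$$
and $D_k=(1+\mathbf 1_{k\text{ odd}})D_{k-1}+(16+\psi(1))w_k$. By induction $0\le\kappa\le1$ and $0\le V\le D_k$. Unrolling the recursion gives $D_k\le Ckw_k$.

Informally, $\kappa=1$ means that the gadget is finished. Finishing the first part pulls register $k$ toward $u$, and the lower registers are then free for reuse.

**Lemma 5.** *For any level-$k$ gadget and any $\eta\ge0$, if $\|\nabla(V+\eta\kappa-B_k)(y)\|\le0.1$, then $\kappa(y)=1$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $z=z_k$, $w=w_k$, $a=\langle u,z\rangle$ and $\nu=\sqrt{1-\|z\|^2}$. Let $g$ be the $y_k$-block of the gradient, so $\|g\|\le0.1$. The Jacobian of $z$ is $\nu(I-zz^\top)/w$, and $\nabla_{y_k}B_k=z$.

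Suppose that $\langle v,z\rangle>0.9$ for a key $v\ne u$. Then $a<0.8$, and
$$g=\nu(I-zz^\top)(Au-A'v)-z$$
with $0\le A\le8$ and $A'\ge0$. Hence $\langle g,z\rangle\le8(0.19)^{3/2}-0.81<-0.1$, which is impossible.

So all gates of keys other than $u$ vanish at $z$, together with their gradients. Write $z=au+z_\perp$. Then
$$g=\big[\nu A(1-a^2)-a\big]u-(1+\nu Aa)z_\perp,$$
where
$$wA=\lambda'(a)\big[D_{k-1}+16w+V^++\eta\kappa^+-V^--8w(1+a)\kappa^-\big]+8w(1-\lambda(a))\kappa^-+w\psi'(a).$$
All three summands are nonnegative.

If $a\ge0$, then $\|z_\perp\|\le0.1$. If $a<0$, then $\langle g,z\rangle=\nu^3Aa-\|z\|^2\le-\|z\|^2$, so $\|z\|\le0.1$. In both cases $a\ge-0.1$ and $\nu^2\ge0.99-a^2$. When $a\le0.95$, the $u$-component of $g$ therefore gives
$$A(1-a^2)\sqrt{0.99-a^2}\le a+0.1.\tag{4}$$
There are three cases.

- **$a<0.85$.** As a function of the lower registers, $V+\eta\kappa$ equals $V^-+8w(1+a)\kappa^-$ plus a constant. Induction gives $\kappa^-=1$, so $A\ge8$. The left side of (4) exceeds $1.1$, a contradiction.
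- **$0.85\le a\le0.95$.** Here $A\ge50$. The left side of (4) exceeds $1.4$, a contradiction.
- **$a>0.95$.** As a function of the lower registers, $V+\eta\kappa$ equals $V^++\eta\kappa^+$ plus a constant. So $\kappa^+=1$, by induction if $k$ is odd and by definition if $k$ is even. Thus $\kappa=1$. ∎

We next write a gadget as a linear function of a table. List the keys of a level-$n$ gadget in construction order as $u_1,\dots,u_T$, where $T=2^{n/2+1}-2$. Let $k_t$ be the level of $u_t$, and put $k_0=1$. The word $(k_1,\dots,k_T)$ is $\mathcal K_n$, where $\mathcal K_0$ is empty and
$$\mathcal K_k=(\mathcal K_{k-1},k,\mathcal K_{k-1})\ \ (k\text{ odd}),\qquad \mathcal K_k=(\mathcal K_{k-1},k)\ \ (k\text{ even}).$$
By induction, $k_{t+1}\le k_t+2$, and any two equal letters have a larger letter between them. Also $k_T=n$, so $\kappa=\lambda_{u_T}(z_n)$.

Define states $c_t\in(U\cup\{\emptyset\})^n$ as follows. The state $c_0$ is empty. The state $c_t$ is obtained from $c_{t-1}$ by writing $u_t$ in position $k_t$ and emptying all lower positions. Position $k_t$ is empty just before this step, so $\sum_{j:c_t(j)\ne\emptyset}2^j$ strictly increases with $t$. Hence the sets $\mathcal C_t$ of possible values of $c_t$ are disjoint.

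Call the elements of these sets *cells*. A *table* $\xi$ assigns a vector $\xi_c=(\xi_c^0,\xi_c')\in\mathbb R^{1+m}$ to each cell. With $\Gamma_c^j=\prod_{i\ge j}\lambda_{c(i)}(z_i)$, define
$$\begin{aligned}f_\xi={}&\sum_{t=1}^T\sum_{c\in\mathcal C_t}\xi_c^0\Big[(D_{k_t-1}+16w_{k_t})\Gamma_c^{k_t}+w_{k_t}\psi(\langle c(k_t),z_{k_t}\rangle)\Gamma_c^{k_t+1}\Big]\\&+\sum_{t=0}^{T-1}\sum_{c\in\mathcal C_t}8w_{k_{t+1}}\Big(\xi_c^0+\frac{\langle\xi_c',z_{k_{t+1}}\rangle}{\sqrt m}\Big)\Gamma_c^{\min\{k_t,k_{t+1}\}}.\end{aligned}\tag{5}$$
The map $\xi\mapsto f_\xi$ is linear and does not depend on $u_1,\dots,u_T$.

Fix a dummy key $u_{T+1}$. Let $\theta$ be the table with $\theta_{c_t}=(1,\sqrt m\,u_{t+1})$ for $0\le t\le T$, and zero elsewhere. Then
$$f_\theta=V.\tag{6}$$
To see this, expand (3) inductively. At each level, $\kappa$ is the product of the gates of that gadget's final state, from its last written position upward. The terms of $V^-$ acquire the factor $\lambda_\emptyset(z_k)$, and those of $V^+$ acquire $\lambda_u(z_k)$. The term containing $\kappa^-$ is the second-line term of (5) for the state just before $u$ is written. The two remaining terms are the first-line terms for the state just after.

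The next lemma provides one convex Lipschitz function that dominates the curvature of every $f_\xi$. Write $B=B_n$.

**Lemma 6.** *There are $P=Cn^3$ and a convex $C^2$ function $\Phi$ with $0\le\Phi\le PB$ such that, for every table with entries in $[-1,1]$,*
$$|f_\xi|\le PT,\qquad \|\nabla f_\xi\|,\ \|\nabla\Phi\|,\ \|\nabla B\|,\ \|\nabla^2B\|\le P,\qquad \pm\nabla^2f_\xi\preceq\nabla^2\Phi\preceq PI.$$

*Proof.* Fix a direction $h=(h_1,\dots,h_n)$, and put
$$\delta_j=\frac{\|h_j\|}{\sqrt{w_j^2+\|y_j\|^2}},\qquad S_j=\sum_{i\ge j}\delta_i.$$
The first and second derivatives of $z_j$ along $h$ have norms at most $\delta_j$ and $6\delta_j^2$.

In each register the gates sum to 1, and at any point at most two of them have a nonzero value or derivative. Consider the products $\Gamma_c^j$ over all addresses $(c(j),\dots,c(n))$. By the product rule, the sums of the absolute values of their derivatives of orders $0,1,2$ along $h$ are at most $1$, $CS_j$ and $CS_j^2$. Up to constants, the same holds if the gate in register $j$ is replaced by $\psi$, or if each product is multiplied by an affine factor as in (5).

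Group the terms of (5) by their three types and by the lowest register $j$ they involve. Within a group, the address determines the cell, since all positions below $j$ are empty. The coefficients are at most $Cnw_j$, because $k_{t+1}\le k_t+2$. Therefore $|f_\xi|\le Cnw_n\le CnT$, and
$$|Df_\xi[h]|\le Cn\sum_jw_jS_j\le Cn^{3/2}\|h\|,\qquad |D^2f_\xi[h,h]|\le Cn\sum_jw_jS_j^2\le C_1n^2\sum_iw_i\delta_i^2.$$
The last step uses the Cauchy–Schwarz bound $w_jS_j^2\le4\sum_iw_i\delta_i^2$.

Now take
$$\Phi=C_1n^2\sum_j\int_0^{\|y_j\|}\arctan(x/w_j)\,dx.$$
The Hessian of the $j$-th integral has eigenvalues $w_j/(w_j^2+\|y_j\|^2)$ and $\arctan(\|y_j\|/w_j)/\|y_j\|$. The second is at least the first, and both are at most 1. This proves the curvature claims.

The inequality $\arctan x\le2x/\sqrt{1+x^2}$ for $x\ge0$ gives $\Phi\le2C_1n^2B$ and $\|\nabla\Phi\|\le2C_1n^{5/2}$. Finally, $\|\nabla B\|\le\sqrt n$ and $\|\nabla^2B\|\le1$. ∎

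Local parameters enter through the following lemma. It realizes a concave function of arbitrarily large curvature inside a smooth objective.

**Lemma 7.** *Let $\varphi:\mathbb R^{d_s}\to\mathbb R$ be concave, with $\|\nabla\varphi\|\le G/4$ and $M$-Lipschitz gradient. There is a function $\Psi_\varphi$ on $\mathbb R^{d_s}\times\mathbb R^{d_s}$ with $\frac34L$-Lipschitz gradient and $\|\nabla_s\Psi_\varphi\|\le G/2$ such that*
$$\min_l\Psi_\varphi(s,l)=\varphi(s),\qquad\Psi_\varphi(0,0)=\varphi(0),$$
$$\|\nabla_s\Psi_\varphi(s,l)-\nabla\varphi(s)\|\le(3+4M/L)\,\|\nabla_l\Psi_\varphi(s,l)\|.$$

*Proof.* Let $\ell=L/4$ and $h(l)=\max_x\{\varphi(x)-\frac\ell2\|x-l\|^2\}$, with maximizer $x=x(l)$. Then $-h$ is a Moreau envelope of a convex function. So $\nabla h(l)=\ell(x-l)=\nabla\varphi(x)$, and this gradient is $\ell$-Lipschitz with norm at most $G/4$.

Let $\mathrm{Hub}$ be the Huber function with $\mathrm{Hub}(0)=0$ and $\nabla\mathrm{Hub}(v)=\mathrm{clip}_{G/2}(\ell v)$. Put $\Psi(s,l)=\mathrm{Hub}(s-l)+h(l)$. Its gradient is $3\ell$-Lipschitz, and $\|\nabla_s\Psi\|\le G/2$.

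If $\ell\|s-l\|>G/2$, then $\|\nabla_l\Psi\|\ge G/4$ and $\|\nabla_s\Psi-\nabla\varphi(s)\|\le3G/4$. Otherwise $\nabla_l\Psi=\ell(x-s)$ and $\nabla_s\Psi=\nabla\varphi(x)-\nabla_l\Psi$. The claimed inequality follows in both cases.

The function $\Psi(s,\cdot)$ is coercive. At a minimizer $\nabla_l\Psi=0$, so the second case holds with $x=s$, and the value is $\varphi(s)$. Finally, translate $l$ so that $0$ minimizes $\Psi(0,\cdot)$. ∎

### B. The Information Bound

Fix $p=1/20$ and $\beta\in(0,1)$. Draw $u=(u_1,\dots,u_T)$ uniformly from $U^T$. Given $u$, the nodes receive independent inputs with the following law $\mu$.

- With probability $1-\beta$ the input is a symbol $\bot$, and the node is *passive*.
- Otherwise the node is *active*. Its input is a table of independent signs with mean $p\theta$.

**Lemma 8.** *Let $\epsilon\le1$ and $m\ge C\ln(NT)$. Suppose that a function $\hat u(\Pi)$ of the transcript of an $\epsilon$-private protocol equals $u_T$ with probability at least $1/2$. Then $N\beta^2\epsilon^2\ge Tm/1200$.*

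*Proof.* Let the protocol have $M$ steps. On inputs $x_1,\dots,x_N$, the transcript up to step $k$ has density $\prod_iq_i^k(x_i)$ with respect to a fixed measure. Here $q_i^k$ is the product of the conditional densities of node $i$'s messages, and $q_i^0=1$. Such densities exist because the input set is finite. Privacy gives, almost surely,
$$0<q_i^k(x)\le e^\epsilon q_i^k(x')\quad\text{for all }x,x'.$$

For a signed measure $\nu$, write $q_i^k(\nu)=\sum_x\nu(x)q_i^k(x)$. If $\nu$ is a distribution, let $\mathbb P_\nu$ be the transcript law under i.i.d. inputs from $\nu$. Its density is $\prod_iq_i^k(\nu)$. Under $\mathbb P_\nu$, each $q_i^k(x)/q_i^k(\nu)$ is a likelihood ratio, and hence a martingale in $k$.

*Step 1: the transcript carries little information.* Fix $u$, and let $X_i=q_i^M(\mu)/q_i^M(\bot)$. Then $1-a\le X_i\le1+b$, where $a=\beta(1-e^{-\epsilon})$ and $b=\beta(e^\epsilon-1)$. Also $\mathbb E_\mu X_i^{-1}=1$.

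Divide $(X_i-1+a)(1+b-X_i)\ge0$ by $X_i$ and take expectations. This gives $\mathbb E_\mu X_i\le1+ab$. So $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\bot)=\sum_i\mathbb E_\mu\ln X_i\le Nab$. Since $\mathbb P_\bot$ does not depend on $u$,
$$I(u;\Pi)\le2N\beta^2\epsilon^2.\tag{7}$$

*Step 2: short lists of candidate keys.* Let $\mu_t$ be defined like $\mu$, but with only the cells $c_0,\dots,c_{t-1}$ biased. It depends only on $u_1,\dots,u_t$, and $\mu_{T+1}=\mu$. For $1\le t\le T$, let $\delta_t^{v,v'}$ be $\mu_{t+1}-\mu_t$ computed with the keys $(u_1,\dots,u_{t-1},v,v')$.

Say that $v$ is *$t$-flagged at step $k$* if, for some $i$ and $v'$,
$$|q_i^k(\delta_t^{v,v'})|>\frac{q_i^k(\bot)}{eNT}.$$
Let $\mathcal L_t$ be the set of keys that are ever $t$-flagged. It is a function of $(\Pi,u_{<t})$. We claim that for every $u_{<t}$ and every input distribution $\nu$,
$$\mathbb E_\nu|\mathcal L_t|\le\Lambda:=e^6N^3T^2e^{m/100}.\tag{8}$$

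Let $\ell_v$ be the density, relative to uniform signs, of independent signs with mean $p(1,\sqrt m\,v)$. Let $c_t(v)$ denote the cell $c_t$ when $u_t=v$. The density of $\delta_t^{v,v'}$ relative to $\mu_{t-1}$ is
$$\mathbf 1_{\rm active}\cdot\ell_v(\xi_{c_{t-1}})\big(\ell_{v'}(\xi_{c_t(v)})-1\big).$$
The cells $c_t(v)$ are distinct from one another and from $c_{t-1}$. Under $\mu_{t-1}$, an active node has independent uniform entries in all these cells. So for any choice $v'=v'(v)$, the densities are orthogonal in $L^2(\mu_{t-1})$ as $v$ varies. Their squared norms are at most $(1+p^2)^{2(m+1)}\le e^{m/100}$.

Put $A_{i,v}^k=\max_{v'}|q_i^k(\delta_t^{v,v'})|/q_i^k(\nu)$. Bessel's inequality and $q_i^M(x)/q_i^M(\nu)\le e$ give
$$\sum_v(A_{i,v}^M)^2\le e^2e^{m/100}.$$
Each $A_{i,v}^k$ is a nonnegative $\mathbb P_\nu$-submartingale. If $v$ is flagged, then $A_{i,v}^k>1/(e^2NT)$ for some $i$ and $k$. Doob's maximal inequality for $(A_{i,v}^k)^2$, summed over $i$ and $v$, proves (8).

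*Step 3: no key can be skipped.* Fix $t<T$ and $u$. Let $\tau$ be the first step at which $u_j$ is $j$-flagged for some $j\in[t,T]$. Put $\tau=M$ if there is no such step. Nothing is flagged at step 0.

We have $\mu-\mu_t=\sum_{j=t}^T\delta_j^{u_j,u_{j+1}}$. So at any step without such a flag,
$$q_i^k(\mu)\le(1+1/N)\,q_i^k(\mu_t)\quad\text{for all }i.$$
At step $\tau$ only one node's factor changes, and its ratio is at most $e$ by privacy. Hence $\mathbb P_\mu(E)\le e^2\,\mathbb P_{\mu_t}(E)$ for every event $E$ determined by step $\tau$.

Let $E$ be the event that either some $u_j$ with $j>t$ is $j$-flagged at step $\tau$, or $\tau=M$ and $\hat u=u_T$. It contains $\{\hat u=u_T,\ u_t\notin\mathcal L_t\}$.

Now average over $u$. When the inputs come from $\mu_t$, each $u_j$ with $j>t$ is uniform and independent of $(\Pi,u_{<j})$. By (8), in the true experiment,
$$\Pr(\hat u=u_T,\ u_t\notin\mathcal L_t)\le e^2\,\frac{(T-1)\Lambda+1}{|U|}\le\frac18.$$

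*Step 4: each key costs $\Omega(m)$ information.* By Step 3, (8) and Markov's inequality, the event $\{u_t\in\mathcal L_t,\ |\mathcal L_t|\le8\Lambda\}$ has probability at least $1/4$. If $u_t$ were independent of $(\Pi,u_{<t})$, its probability would be at most $8\Lambda/|U|\le e^{-m/64}$. Data processing for relative entropy gives
$$I(u_t;\Pi,u_{<t})\ge\frac m{256}-\ln2\ge\frac m{300}.$$
The keys are independent, so the chain rule yields $I(u;\Pi)\ge(T-1)m/300\ge Tm/600$. Comparing with (7) proves the lemma. ∎

### C. Main Proof of Theorem 3

**Parameters.** Put $\gamma=1-1/r$, $\beta_0=\sqrt{\mathcal R_r}/G\le1$ and $K=\beta_0^2/\rho$. By hypothesis, $K$ exceeds a large absolute constant and $K\le1/\rho\le N$. The definition of $\mathcal R_r$ gives
$$\beta_0^{1+\gamma}K=L\Delta/G^2.\tag{9}$$
Let $n$ be the largest even integer with $T=2^{n/2+1}-2\le K$. Then $T\ge K/3$ and $n\le2\log_2K$. Set
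$$m=\lfloor d_s/n\rfloor,\qquad\beta=\frac{\beta_0}{100\sqrt n},\qquad\delta=\frac{G\beta^\gamma}L.$$
The dimension hypothesis gives $m\ge C\ln(NT)$ and $m\ge d_s/(2n)$. Consequently
$$N\beta^2\epsilon^2=\frac{d_sK}{10^4n}\le\frac{6Tm}{10^4}<\frac{Tm}{1200}.\tag{10}$$

**Objectives.** For a function $f$ of $y$, let $\tilde f(s)=\frac{G\delta}{8P}f(s/\delta)$. Surplus coordinates of $s$ and $l$ are ignored.

For a sign table $\xi$, put $\varphi_\xi=-\tilde f_\xi-\tilde\Phi$. By Lemma 6 it is concave, and its gradient is bounded by $G/4$ and is $\frac14L\beta^{-\gamma}$-Lipschitz. Put also $W=\beta(p\tilde B+\tilde\Phi)$, whose gradient is bounded by $G/4$ and is $\frac14L$-Lipschitz.

Draw inputs as in Lemma 8, and set
$$F_i(s,l)=\begin{cases}W(s),&\text{if node }i\text{ is passive},\\ W(s)+\Psi_{\varphi_{\xi_i}}(s,l),&\text{if node }i\text{ has table }\xi_i.\end{cases}$$
By Lemma 7, Assumptions 2(a) and 2(b) always hold. Each $F_i$ depends only on node $i$'s input, so the given protocol is $\epsilon$-private on these inputs.

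Let $\hat\beta$ be the fraction of active nodes, and let $\hat\xi=\frac1N\sum_{i\text{ active}}\xi_i$. By Lemma 7, linearity and (6),
$$\phi(s):=\min_{\mathbf l}F(s,\mathbf l)=\beta p(\tilde B-\tilde V)+(\beta-\hat\beta)\tilde\Phi-\tilde f_{\hat\xi-\beta p\theta}.\tag{11}$$

**Concentration.** Let $\mathcal A$ be the event that $\hat\beta-\beta$ and all entries of $\hat\xi-\beta p\theta$ have absolute value at most $\beta p/(40P)$. There are at most $1+(m+1)(2^m+1)^n\le e^{3d_s}$ such quantities. Given $u$, each is a centered average of $N$ independent variables in $[-1,1]$ with variance at most $\beta$. Bernstein's inequality gives
$$\Pr(\mathcal A^c)\le2\exp\Big(3d_s-\frac{N\beta}{CP^2}\Big)\le\frac14.$$
The last step holds because $N\beta\ge N\beta^2\epsilon^2=d_sK/(10^4n)$ and $K/n^7$ is large.

**Initial gap.** On $\mathcal A$, the function $\beta p\tilde B+(\beta-\hat\beta)\tilde\Phi$ is nonnegative, because $\Phi\le PB$, and it vanishes at 0. The rest of $\phi$ is $-\tilde f_{\hat\xi}$, which is bounded in absolute value by $\beta pG\delta T/4$. Since $F(0,\mathbf 0)=\phi(0)$, (9) gives
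$$F(0,\mathbf 0)-\inf F\le\beta G\delta T=\frac{G^2\beta^{1+\gamma}T}L\le\Delta.$$
So all of Assumption 2 holds on $\mathcal A$.

**Error of the output.** Let $(\hat s,\hat{\mathbf l})$ be the output. Evaluate $z_n$ at $y=\hat s/\delta$, and let $\hat u$ be the unique key with $\langle\hat u,z_n\rangle\ge0.8$, if there is one. This is a function of $\Pi$. By (10) and Lemma 8, it equals $u_T$ with probability less than $1/2$. So with probability at least $1/4$, the event $\mathcal A$ holds and $\hat u\ne u_T$.

In that case $\kappa(\hat s/\delta)=0$, and Lemma 5 gives $\|\nabla(B-V)(\hat s/\delta)\|>0.1$. By (11) and Lemma 6,
$$\|\nabla\phi(\hat s)\|\ge\frac{\beta pG}{8P}\Big(\frac1{10}-\frac1{40}-\frac1{40}\Big)=\frac{\beta pG}{160P}.$$
On the other hand, Lemma 7, Hölder's inequality and $\hat\beta\le2\beta$ give, for any local outputs,
$$\begin{aligned}\|\nabla\phi(\hat s)\|&\le\|\nabla_sF(\hat s,\hat{\mathbf l})\|+\frac{3+\beta^{-\gamma}}N\sum_{i\text{ active}}\|\nabla_lF_i(\hat s,\hat l_i)\|\\&\le\big[1+(3+\beta^{-\gamma})(2\beta)^\gamma\big]\sqrt{\mathcal E_r}\le9\sqrt{\mathcal E_r}.\end{aligned}$$
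Therefore
$$\mathbb E[\mathcal E_r\mathbf 1_{\mathcal A}]\ge\frac{\beta^2G^2}{CP^2}\ge\frac{\mathcal R_r}{Cn^7}.$$

The event $\mathcal A$ depends only on the keys and the inputs. So some fixed instance in $\mathcal A$ has at least this expected error, and it satisfies Assumption 2. Since $n\le2\log_2(1/\rho)$, the theorem follows. ∎
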